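\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{A short proof of the rank condition\\ for symmetrizable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A square linear system is symmetrizable when one constant change of basis, applied to both its inputs and its outputs, makes it symmetric. Taghavian and Sj\"olund showed that for such a system, a Khatri-Rao product formed from the generalized eigenvectors of the system matrix cannot have full column rank. We derive this theorem from a single partial fraction expansion. The proof needs neither symmetric realizations nor symmetric factorizations of the system matrix. It covers every real state-space realization, minimal or not, with no restriction on the eigenvalues. For minimal realizations, we also give a self-contained proof of their necessary and sufficient condition for symmetrizability, using a classical construction.
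\end{abstract}

\section{Introduction}
Reciprocity in an electrical or mechanical network shows up as a symmetry of its transfer function. A system with an $m\times m$ transfer function $H(s)$ is called symmetric when
\begin{equation}\label{eqn:sym}
    H(s)\Sigma_e=\bigl(H(s)\Sigma_e\bigr)^\top
\end{equation}
for some constant diagonal matrix $\Sigma_e$ with diagonal entries $\pm1$. Such systems have structured realizations~\cite{willems,hughes} and, in several problems, simple optimal controllers~\cite{pates}.

Taghavian and Sj\"olund~\cite{TS} asked which systems $G(s)$ acquire this property under a transformation
\begin{equation}\label{eqn:H}
    H(s)=K^{-1}G(s)K
\end{equation}
with a constant gain $K$, and named them symmetrizable. They characterized these systems by a matrix equation~\cite[Theorem~1]{TS}, and went on to show that symmetrizability forces a certain Khatri-Rao product to have dependent columns~\cite[Theorem~2]{TS}. This rank condition is our subject.

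The proof in~\cite{TS} has two stages. First, the symmetric realization theorem~\cite{willems} and the similarity of minimal realizations yield a block-diagonal symmetric factor of the system matrix. Then this factor is expressed in Jordan coordinates, using Uhlig's description of all non-singular symmetric factors~\cite{uhlig} and the structure of the centralizer of a direct sum. The second stage can be shortened by treating the factor as a solution of a Sylvester equation, as is common in the study of matrix symmetrizers~\cite{dopico}. However, the factor must still be produced, and so the realization theory remains.

In this paper, we remove both stages. We observe that $(sI-G(s))^{-1}$ is a block of the resolvent of the system matrix and that it inherits the symmetry of $G(s)$. Each of its partial fractions therefore has that symmetry too, and this gives a dependence among the columns of the Khatri-Rao product. The only background facts are the block inversion formula and the fact that a rational function without poles is a polynomial. Minimality, which is assumed in~\cite{TS}, plays no role.

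Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:systems} recalls symmetrizable systems and, for completeness, proves their characterization. The proof of the rank condition, which is independent of that characterization, is in Section~\ref{sec:rank}. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:conc} closes the paper. Theorems~\ref{thm:Q} and~\ref{thm:KR} and Corollary~\ref{cor:real} are numbered as in~\cite{TS}.

\section{Notation and preliminaries}\label{sec:pre}
Constant matrices are real, spectra and poles are taken in $\mathbb{C}$, and equations in $s$ are identities of rational functions. We write $\oplus$ for the direct sum and $\otimes$ for the Kronecker product. A \emph{signature matrix} is a diagonal matrix with diagonal entries $\pm1$. By the spectral theorem, every non-singular symmetric matrix equals $K\Sigma K^\top$ for a non-singular $K$ and a signature matrix $\Sigma$.

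For partitioned matrices
\begin{equation}\label{eqn:WZ}
\begin{aligned}
    W&=\begin{bmatrix}W_1&\dots&W_r\end{bmatrix},& W_j&\in\mathbb{R}^{n\times t_j},\\
    Z&=\begin{bmatrix}Z_1&\dots&Z_r\end{bmatrix},& Z_j&\in\mathbb{R}^{m\times t_j},
\end{aligned}
\end{equation}
the Khatri-Rao product is
$$
Z\star W:=\begin{bmatrix}Z_1\otimes W_1&\dots&Z_r\otimes W_r\end{bmatrix}.
$$
It has $t_1^2+\dots+t_r^2$ columns. If $x$ is obtained by stacking $\textnormal{vec}(X_1),\dots,\textnormal{vec}(X_r)$, where $X_j\in\mathbb{R}^{t_j\times t_j}$, then
\begin{equation}\label{eqn:vec}
    (Z\star W)\,x=\textnormal{vec}\Bigl(\sum_{j=1}^r W_jX_jZ_j^\top\Bigr).
\end{equation}
Both theorems below use the following elementary cancellation.

\begin{proposition}\label{prop:cancel}
If $M$ has a left inverse $M^+$ and $MY$ is symmetric, then $Y=XM^\top$ for a symmetric matrix $X$.
\end{proposition}
\begin{proof}
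Take $X:=M^+Y^\top$. Then $XM^\top=M^+(MY)^\top=M^+MY=Y$, and hence $X^\top=Y(M^+)^\top=X(M^+M)^\top=X$.
\end{proof}

\section{Symmetrizable systems}\label{sec:systems}
We consider a system with $n\geq1$ states, $m\geq1$ inputs and $m$ outputs. Its system matrix and transfer function are
\begin{equation}\label{eqn:P}
\begin{aligned}
    P&=\begin{bmatrix}A&B\\C&D\end{bmatrix},\\
    G(s)&=D+C(sI-A)^{-1}B.
\end{aligned}
\end{equation}
The realization is minimal if it is controllable and observable. We assume this only where it is stated.

\begin{definition}[\cite{TS}]
The system (\ref{eqn:P}) is \emph{symmetrizable} if $H(s)$ in (\ref{eqn:H}) satisfies (\ref{eqn:sym}) for some non-singular $K\in\mathbb{R}^{m\times m}$ and some signature matrix $\Sigma_e$.
\end{definition}

It is convenient to merge the two unknowns $K$ and $\Sigma_e$ into one.

\begin{proposition}\label{prop:S}
The system (\ref{eqn:P}) is symmetrizable if and only if $G(s)S$ is a symmetric matrix for some constant non-singular $S=S^\top$.
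\end{proposition}
\begin{proof}
The non-singular symmetric matrices are exactly the products $S=K\Sigma_eK^\top$, and $G(s)S=K\bigl(H(s)\Sigma_e\bigr)K^\top$.
\end{proof}

This is all that the rank condition requires. The characterization in~\cite{TS} follows as well, by applying to $G(s)S$ a classical construction from network synthesis~\cite{youla}, \cite[Section~7.4]{anderson} (see also~\cite[Lemma~3]{hughes}). We carry out that construction in full and claim no novelty for it.

\begin{theorem}[\cite{TS}]\label{thm:Q}
Let (\ref{eqn:P}) be minimal. Then it is symmetrizable if and only if $PQ=QP^\top$ for some non-singular symmetric matrix $Q=X\oplus S$, with $X\in\mathbb{R}^{n\times n}$ and $S\in\mathbb{R}^{m\times m}$.
\end{theorem}
\begin{proof}
For such a $Q$, the equation $PQ=QP^\top$ says that $AX$ and $DS$ are symmetric and $BS=XC^\top$. If this holds, then
$$
G(s)S=DS+CX(sX-AX)^{-1}XC^\top
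$$
is symmetric, and Proposition~\ref{prop:S} applies.

Conversely, take $S$ from Proposition~\ref{prop:S}. Expanding $G(s)S$ at infinity shows that $DS$ and all $CA^kBS$, $k\geq0$, are symmetric. Let $\mathcal{O}$ have the block rows $CA^k$ and let $\mathcal{R}$ have the block columns $A^kBS$, for $0\leq k<n$. Both have rank $n$ by minimality. The products $\mathcal{O}\mathcal{R}$ and $\mathcal{O}A\mathcal{R}$ are block Hankel with symmetric blocks, so they are symmetric. Proposition~\ref{prop:cancel} gives a symmetric $X$ with
$$
\mathcal{R}=X\mathcal{O}^\top.
$$
Thus $X$ has rank $n$, and the first block column reads $BS=XC^\top$. Finally, for a left inverse $\mathcal{O}^+$ of $\mathcal{O}$, the matrix $AX=\mathcal{O}^+(\mathcal{O}A\mathcal{R})(\mathcal{O}^+)^\top$ is symmetric.
\end{proof}

\section{The rank condition}\label{sec:rank}
In this section, we prove the main result directly from the transfer function. Let $V$ be any real non-singular matrix such that
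\begin{equation}\label{eqn:V}
    V^{-1}PV=J=\bigoplus_{j=1}^rJ_j,\qquad
    V=\begin{bmatrix}W\\Z\end{bmatrix},
\end{equation}
where the blocks $J_j\in\mathbb{R}^{t_j\times t_j}$ have pairwise disjoint spectra, and partition $W$ and $Z$ as in (\ref{eqn:WZ}). The choice made in~\cite{TS} is the real Jordan form, with one block $J_j$ collecting the Jordan blocks of each real eigenvalue or conjugate pair. The inner structure of the blocks will not matter here.

\begin{theorem}\label{thm:KR}
Let (\ref{eqn:P}) be a realization, not necessarily minimal, of a symmetrizable system. For every decomposition (\ref{eqn:V}) into blocks with pairwise disjoint spectra,
\begin{equation}\label{eqn:rank}
    \textnormal{Rank}(Z\star W)<t_1^2+\dots+t_r^2.
\end{equation}
\end{theorem}
\begin{proof}
We must show that the columns of $Z\star W$ are dependent. If $Z_jz=0$ for some $j$ and some $z\neq0$, then $(Z_j\otimes W_j)(z\otimes z)=0$ and we are done. Assume therefore that every $Z_j$ has a left inverse.

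Take $S$ from Proposition~\ref{prop:S}, and split $Y:=V^{-1}[0\;\,S]^\top$ into block rows $Y_j\in\mathbb{R}^{t_j\times m}$. By definition,
\begin{equation}\label{eqn:Y}
    \sum_{j=1}^rW_jY_j=0,\qquad \sum_{j=1}^rZ_jY_j=S.
\end{equation}
The Schur complement of $sI-A$ in $sI-P$ is $sI-G(s)$. Hence $(sI-G(s))^{-1}$ is the lower right block of $(sI-P)^{-1}=V(sI-J)^{-1}V^{-1}$, which gives
\begin{equation}\label{eqn:pf}
    \bigl(sI-G(s)\bigr)^{-1}S=\sum_{j=1}^r\underbrace{Z_j(sI-J_j)^{-1}Y_j}_{=:F_j(s)}.
\end{equation}
The left side equals $S\bigl(sS-G(s)S\bigr)^{-1}S$, so it is symmetric. Therefore, for each $j$,
$$
F_j-F_j^\top=-\sum_{k\neq j}\bigl(F_k-F_k^\top\bigr).
$$
The two sides can have no pole in common, because the spectra are disjoint. So $F_j-F_j^\top$ is a polynomial, and it is zero because it vanishes at infinity. Consequently,
$$
Z_jY_j=\lim_{s\to\infty}sF_j(s)
$$
is symmetric. By Proposition~\ref{prop:cancel}, we have $Y_j=X_jZ_j^\top$ for some $X_j\in\mathbb{R}^{t_j\times t_j}$, and (\ref{eqn:Y}) becomes
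$$
\sum_{j=1}^rW_jX_jZ_j^\top=0,\qquad \sum_{j=1}^rZ_jX_jZ_j^\top=S.
$$
By (\ref{eqn:vec}), the first equation says that $(Z\star W)x=0$. Since $S\neq0$, the second shows that $x\neq0$.
\end{proof}

\begin{remark}
The expansion (\ref{eqn:pf}) has a feedback interpretation. If the loop around $G(s)$ is closed through the integrators $\dot u=y+v$, then $P$ becomes the state matrix and $(sI-G(s))^{-1}$ is the transfer function from $v$ to $u$. The proof applies to this loop a familiar fact of network synthesis~\cite{anderson}, that a symmetric rational matrix has symmetric residues.
\end{remark}

The exact test in~\cite{TS} for real distinct eigenvalues was also obtained from Uhlig's description, and it too can be proved without it. To state it, note that for a non-singular $L=T\oplus K$, the matrix $L^{-1}PL$ is the system matrix of (\ref{eqn:H}) in the state coordinates given by $T$. If $\Sigma L^{-1}PL$ is symmetric for some such $L$ and a signature matrix $\Sigma$, we call the trace of $\Sigma$ an \emph{attainable signature}.

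\begin{corollary}[\cite{TS}]\label{cor:real}
Let (\ref{eqn:P}) be minimal, let $P$ have $n+m$ distinct real eigenvalues, and take all $t_j=1$ in (\ref{eqn:V}). Then the system is symmetrizable if and only if $(Z\star W)x=0$ for some $x$ without zero entries. The attainable signatures are the sums $\sum_j\textnormal{sgn}(x_j)$ for such $x$.
\end{corollary}
\begin{proof}
Write $Q=V\Delta V^\top$. The equation $PQ=QP^\top$ becomes $J\Delta=\Delta J$, which means that $\Delta=\textnormal{diag}(x)$ for some $x$. Then $Q$ is symmetric, and it is non-singular exactly when no $x_j$ is zero. By (\ref{eqn:vec}), its off-diagonal block $W\Delta Z^\top$ vanishes exactly when $(Z\star W)x=0$. The first claim now follows from Theorem~\ref{thm:Q}.

For the second, the non-singular symmetric block-diagonal matrices are exactly the products $Q=L\Sigma L^\top$. Moreover, $PQ=(L\Sigma)(\Sigma L^{-1}PL)(L\Sigma)^\top$ is symmetric if and only if $\Sigma L^{-1}PL$ is. Since $\Sigma$ and $\Delta$ are both congruent to $Q$, Sylvester's law of inertia shows that the trace of $\Sigma$ is $\sum_j\textnormal{sgn}(x_j)$.
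\end{proof}

\section{Examples}\label{sec:ex}
We first follow the proof of Theorem~\ref{thm:KR} on a small system (Example~\ref{ex:num}), and then determine the dimensions in which almost no system is symmetrizable (Example~\ref{ex:random}).

\subsection{A second-order system}\label{ex:num}
Let $n=m=2$ and
$$
P=\begin{bmatrix}1&1&-2&1\\-3&0&3&-1\\-1&1&0&1\\-1&0&1&1\end{bmatrix}.
$$
With $d(s)=s^2-s+3$, the transfer function is
$$
G(s)=\begin{bmatrix}0&1\\1&1\end{bmatrix}
+\frac{1}{d(s)}\begin{bmatrix}5s&-2s-1\\2s-3&1-s\end{bmatrix}.
$$
The system is not symmetric, since $G_{12}\neq\pm G_{21}$. However, $G(s)S$ is a symmetric matrix and $V^{-1}PV=\textnormal{diag}(0,1,-1,2)$ for
$$
S=\begin{bmatrix}1&1\\1&2\end{bmatrix},\quad
V=\begin{bmatrix}1&0&1&0\\1&-1&0&1\\1&0&1&1\\0&1&0&1\end{bmatrix}.
$$
Solving (\ref{eqn:Y}) gives
$$
Y^\top=\begin{bmatrix}-1&0&1&1\\0&1&0&1\end{bmatrix}.
$$
As the proof predicts, each column of $Y^\top$ is a multiple of the corresponding column of $Z$, the lower half of $V$. The multipliers form the vector $x=[-1\;\,1\;\,1\;\,1]^\top$, which lies in the kernel of the $4\times4$ matrix $Z\star W$.

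\subsection{Random systems}\label{ex:random}
The rank condition is used in~\cite[Remark~3]{TS} to conclude that generic systems are not symmetrizable. Since $Z\star W$ has $nm$ rows, (\ref{eqn:rank}) is a restriction only when $\sum_jt_j^2\leq nm$. We show directly from Proposition~\ref{prop:S} that for all $n,m\geq2$, the matrices $P$ of symmetrizable systems form a set of Lebesgue measure zero.

Consider the linear map that sends a symmetric matrix $S$ to the skew-symmetric parts of $DS$, $CBS$ and $CABS$. The entries of its matrix are polynomials in the entries of $P$, and it has a non-trivial kernel whenever the system is symmetrizable. It suffices to find one $P$ for which the map is injective, since a maximal minor is then a non-zero polynomial that vanishes on all symmetrizable systems. Let $e_1,e_2\in\mathbb{R}^n$ and $f_1\in\mathbb{R}^m$ be standard basis vectors, let $\mathbf{1}\in\mathbb{R}^m$ be the vector of ones, and take
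\begin{align*}
A&=e_2e_1^\top, & B&=e_1\mathbf{1}^\top,\\
C&=\mathbf{1}e_1^\top+f_1e_2^\top, & D&=\textnormal{diag}(1,\dots,m).
\end{align*}
Symmetry of $DS$ makes $S$ diagonal. Symmetry of $CBS=\mathbf{1}\mathbf{1}^\top S$ then makes $S$ a multiple of $I$, and symmetry of $CABS=f_1\mathbf{1}^\top S$ makes it zero.

Neither restriction on the dimensions can be dropped. If $m=1$, every system is symmetric. If $n=1$ and $D$ has distinct real eigenvalues, a transformation (\ref{eqn:H}) brings the transfer function to the form $\Lambda+cb^\top/(s-a)$ with $\Lambda$ diagonal. When all $b_ic_i\neq0$, the matrix $S=\textnormal{diag}(c_i/b_i)$ satisfies Proposition~\ref{prop:S} for this form. Hence the symmetrizable systems with $n=1$ contain a non-empty open set.

\section{Conclusion}\label{sec:conc}
We proved the Khatri-Rao rank condition of Taghavian and Sj\"olund by expanding $(sI-G(s))^{-1}S$ in partial fractions. The argument produces a kernel vector explicitly and applies to every real realization and every real block diagonalization of its system matrix with disjoint spectra. Minimality was used only for the two exact characterizations, Theorem~\ref{thm:Q} and Corollary~\ref{cor:real}, and the rank condition depends on neither of them.

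\end{document}
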